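\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\ms}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\sse}{\subseteq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cost Sharing as a Surrogate for Submodularity:\\
Maximization under Matroid, $p$-System and Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

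\begin{document}
\maketitle

\begin{abstract}
Given a graph and a family $\Omega$ of sets of terminal pairs, which member of $\Omega$ needs the most expensive Steiner forest? Objectives of this kind are not approximately submodular. Gupta, Nagarajan and Ravi maximize them with the help of an online algorithm, and lose its competitive ratio, which here is logarithmic.

We show that \emph{cross-monotone cost sharing} can take the place of submodularity. Let $f$ be any monotone function, given by an oracle for a $\beta$-budget-balanced cross-monotone scheme. We give randomized algorithms that maximize $f$ within a factor $(1+\eps)\beta(p+2q)+O_{\eps}(\beta\log 2\beta)$ over a $p$-system and $q$ knapsacks. The factor improves to $3.17\beta$ over any matroid, and to $(2+\eps)\beta$ over a matroid represented by a rational matrix or, for fixed $\beta$, over a constant number of knapsacks. For $\beta=1$, both the factor $2$ and the leading term $p$ are optimal in the oracle model.

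This gives $O(p+q)$-approximations for max-min Steiner forest, facility location and related problems. It also shows that $2$ is the best ratio for cardinality-constrained market-share maximization in regular choice models, given an oracle for the choice probabilities. Finally, we construct functions with $\beta=5$ for which any submodular approximation, and any use of a deterministic online covering algorithm, loses a polynomial factor.
\end{abstract}

\section{Introduction}

Let $f:2^U\to\R_{\ge0}$ be a monotone function on $n$ elements, let $\Omega\sse 2^U$ be a downward-closed family, and consider the problem
\begin{equation}
\max_{S\in\Omega} f(S). \tag{\textsf{Max-$f$}}
\end{equation}
For submodular $f$ this problem is well understood. It can be approximated within $\frac{\eu}{\eu-1}$ over a matroid~\cite{CCPV}, within $p+1$ over a $p$-system~\cite{FNW,CCPV}, and within $p+2q+1+\eps$ when $q$ knapsacks are added~\cite{BV}. Gupta, Nagarajan and Ravi~\cite{GNR} asked whether such guarantees hold for any broad class of functions that are far from submodular.

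Their motivating examples are \emph{max-min} problems, where $f(S)$ is the least cost of serving the demands $S$ in some covering problem. They showed that a deterministic $\alpha$-competitive online algorithm for the covering problem gives a $(p+1)\alpha$-approximation over $p$-systems, and they extended this to knapsacks. For network design this method cannot give a constant, since $\alpha=\Omega(\log n)$ already for Steiner tree~\cite{IW}. Passing to a submodular function does not work either: the Steiner tree and facility location functions are not within a constant factor of any~\cite{BBLM}.

Another candidate appears in the last section of~\cite{GNR}, in a negative role. There, set cover is shown to be far from submodular because it lacks good \emph{cross-monotone cost shares}. Such shares divide $f(S)$, up to a factor $\beta$, among the members of $S$, so that no share rises when $S$ grows. Every monotone submodular function has them with $\beta=1$. They have been studied extensively in cooperative game theory and mechanism design~\cite{Spr,MS}, and Steiner forest, facility location and many other problems have them with a small constant $\beta$.

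We show that this consequence of submodularity is enough on its own: \emph{a monotone function with computable cross-monotone shares can be maximized almost as well as a submodular one, losing little more than the factor $\beta$.}

\paragraph{Our Results and Techniques.}
All our algorithms are randomized, and they access $f$ only through its shares. We obtain the following approximation ratios.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
\textbf{Constraint} & \textbf{Ratio} & \textbf{Theorem}\\ \hline\hline
$p$-system and $q$ knapsacks & $\beta\big((1+\eps)(p+2q)+O(\eps^{-3}\log\frac{2\beta}{\eps})\big)$ & \ref{thm:main}\\ \hline
matroid given by a rational matrix & $(2+\eps)\beta$ & \ref{thm:linear}\\ \hline
any matroid & $(\frac{2\eu}{\eu-1}+\eps)\beta$ & \ref{thm:matroid}\\ \hline
$q$ knapsacks, for fixed $q,\beta,\eps$ & $(2+\eps)\beta$ & \ref{thm:knap}\\ \hline
\end{tabular}
\end{center}
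For $\beta=1$ and $q=0$, the first ratio is $p+o(p)$ for a suitable $\eps$. With polynomially many independence queries, one cannot beat $p$ by a constant factor even for $f(S)=|S|$~\cite{BV}. We prove that for $\beta=1$ the factor $2$ is optimal already under a cardinality constraint (Theorem~\ref{thm:two}). So the threshold $\frac{\eu}{\eu-1}$ for submodular functions becomes exactly $2$ for this larger class.

The difficulty is that a share is not a marginal value. A new element may obtain a large share entirely at the expense of earlier ones. Greedily adding large shares therefore need not make progress, and local search on shares can cycle. We instead use no-regret learning to find a random set whose members earn about as much, on average, as the optimal elements would earn by joining it.

The main step is to make this random set feasible without destroying its shares. For $p$-systems (Section~\ref{sec:main}) we prove a stability lemma: shares measured against a large random sample barely change, in total, when a smaller sample is added. This lets us freeze the shares and treat them as linear weights. Each element then learns how often to take part in a greedy algorithm on those weights. For rational matroids (Section~\ref{sec:two}) we avoid rounding altogether by learning a determinantal distribution on bases.

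Section~\ref{sec:apps} gives applications. For max-min Steiner tree and forest, the ratio $O(p(q+1)\log n)$ of~\cite{GNR} improves to $O(p+q)$. We also obtain algorithms for constrained assortment optimization in every regular choice model. Section~\ref{sec:lb} contains the lower bounds. It includes a function with $\beta=5$ on which both submodular approximation and the online approach lose a factor $n^{\Omega(1)}$.

Three limits should be noted. For arbitrary matroids and $\beta=1$, we only place the best ratio between $2$ and $3.17$. We do not treat the two-stage robust problems of~\cite{GNR}. And our hypothesis is incomparable with theirs, because set cover has a good online algorithm but no good cross-monotone shares~\cite{IMM}.

\subsection{Related Work}

Feige et al.~\cite{FJMM} introduced max-min set cover and the use of online algorithms for it. Under a cardinality constraint, problem-specific arguments give constant factors for Steiner tree and forest~\cite{HIKT,GNRk}. The closest precedent for our approach is due to Linhares and Swamy~\cite{LS}. They handle cardinality-constrained max-min facility location using the shares of P\'al and Tardos~\cite{PT}, together with an extra property of that particular scheme. In stochastic optimization, cost shares have been combined with sampling under the assumptions of strictness~\cite{GPRS} or summability~\cite{ADSY}. We need neither assumption.

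Several of our ingredients are borrowed. Property~\ref{pr:upper} plays the role of the basic inequality in Vetta's analysis of utility games with submodular welfare~\cite{Vet}, which Blum et al.~\cite{BHLR} extended to no-regret play. Pricing the knapsacks against a guessed target is a form of the density threshold of~\cite{BV}, and the splitting step is from~\cite{GNR}. Combining contention resolution with a correlation inequality is due to~\cite{CVZ}. The negative dependence used in Section~\ref{sec:linear} goes back to Feder and Mihail~\cite{FM}; Qiu and Singla~\cite{QS} apply it to submodular functions under the name weak negative regression.

\section{Preliminaries}

We write $S+e$ for $S\cup\{e\}$ and $w(S)$ for $\sum_{e\in S}w_e$. For $x\in[0,1]^U$, the random set $R(x)$ contains each $e$ independently with probability $x_e$.

\subsection{Cost shares}

Throughout, $f$ is monotone and $f(\emptyset)=0$.

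\begin{definition}
A \emph{$\beta$-scheme} for $f$ assigns a share $\xi(S,e)\ge0$ to every $S\sse U$ and $e\in S$, such that:
\begin{enumerate}
\item (cross-monotonicity) $\xi(A,e)\ge\xi(B,e)$ whenever $e\in A\sse B$;
\item (budget balance) the total $g(S):=\sum_{e\in S}\xi(S,e)$ satisfies $f(S)/\beta\le g(S)\le f(S)$.
\end{enumerate}
\end{definition}

Our algorithms are given $\beta$ and an oracle for $\xi$. We use two consequences of the definition.

\begin{property}\label{pr:core}
If $A\sse B$, then $\sum_{e\in A}\xi(B,e)\le g(A)\le\beta\, g(B)$.
\end{property}

\begin{property}\label{pr:upper}
For all $O,Q\sse U$, we have $f(O)/\beta\le g(Q)+\sum_{e\in O}\xi(Q+e,e)$.
\end{property}

The first follows from cross-monotonicity and $g(A)\le f(A)\le f(B)$. For the second, note that $f(O)/\beta\le g(O\cup Q)$. In $O\cup Q$, the share of $e\in Q$ is at most $\xi(Q,e)$, and the share of $e\in O\setminus Q$ is at most $\xi(Q+e,e)$.

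We also use repeatedly that $\xi(S+e,e)$ is a non-increasing function of $S$ that does not depend on whether $e\in S$.

\subsection{Constraints}

A downward-closed family $\ms\sse2^U$ is a \emph{$p$-system} if, for every $A\sse U$, the sizes of any two maximal members of $\ms\cap 2^A$ are within a factor $p$. Matroids are $1$-systems. Unless a matrix is mentioned, $\ms$ is given by a membership oracle. A set $S$ satisfies the \emph{knapsacks} $a^1,\dots,a^q\in\R_{\ge0}^U$ if $a^j(S)\le1$ for all $j$.

We delete every element $e$ with $\{e\}\notin\Omega$. Let $O$ be an optimal set, $\opt=f(O)$, and $M=\max_e\xi(\{e\},e)$. Every share is at most $M$, so
\[
M\le\opt\le\beta nM .
\]
We assume $M>0$, since otherwise $f$ is identically zero.

By a \emph{$\rho$-approximation} we mean an algorithm that returns $S\in\Omega$ such that, with probability at least $1-2^{-n}$, we have $f(S)\ge g(S)\ge\opt/\rho$. A guarantee in expectation is enough, up to a factor $1-\eps$. Indeed, $g(S)\le\opt$ always holds, so $\E g(S)\ge\opt/\rho$ implies $g(S)\ge(1-\eps)\opt/\rho$ with probability at least $\eps/\rho$. We can then repeat and keep the set with the largest $g$.

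\subsection{Two standard tools}

\begin{fact}[Online gradient ascent~\cite{Zin}]\label{f:ogd}
Let $P\sse[0,1]^U$ be closed and convex, and let $x^1\in P$. Let $c^1,\dots,c^T\in[-M,M]^U$ be arbitrary; in particular $c^t$ may depend on $x^t$. Let $x^{t+1}$ be the Euclidean projection of $x^t+c^t/(M\sqrt T)$ onto $P$. Then for every $z\in P$,
\[
\frac1T\sum_{t=1}^T\ip{c^t}{x^t}\ \ge\ \frac1T\sum_{t=1}^T\ip{c^t}{z}-\frac{nM}{\sqrt T}.
\]
\end{fact}

All polytopes that we use have efficient separation oracles. Projections can therefore be computed in polynomial time up to an exponentially small error, which we ignore.

\begin{fact}[Harris~\cite{Har}]\label{f:harris}
If $h_1$ and $h_2$ are non-increasing set functions and $R=R(x)$, then $\E[h_1(R)h_2(R)]\ge\E h_1(R)\cdot\E h_2(R)$.
\end{fact}

\section{Algorithm for a $p$-System with Knapsacks}\label{sec:main}

In this section $\Omega$ consists of the members of a $p$-system $\ms$ that satisfy $q\ge0$ knapsacks. Fix $\eps\in(0,1]$, and put $\theta=\eps/8$ and $\eta=\theta^2/2$. Let $K$ be the least positive integer with
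\begin{equation}\label{eq:K}
(1+\eta)^{K-1}\ge\beta K/\eta .
\end{equation}
Then $K=O(\theta^{-2}\log(\beta/\theta))$.

\subsection{Stability of shares}

A \emph{trial from $x\in[0,1]^U$} is a pair of sets $(Q,R)$ drawn as follows. Choose $k\in\{1,\dots,K\}$ with probability proportional to $(1+\eta)^k$. Let $Q$ be the union of $k$ independent copies of $R(x)$, and let $R$ be one more independent copy. Define
\[
w_e:=\xi(Q+e,e)\quad(e\in U),\qquad\qquad
\Delta:=\sum_{e\in R}\big(w_e-\xi(Q\cup R,e)\big).
\]
The weights $w$ are fixed before $R$ is seen. Every term of $\Delta$ is non-negative. Hence $\Delta$ bounds the error made by using $w$ in place of the true shares, simultaneously for all subsets of $R$.

\begin{lemma}[Stability]\label{lem:stable}
For every $x$, a trial from $x$ satisfies
\[
\E g(Q)\le K\cdot\E\ip wx\qquad\text{and}\qquad \E\Delta\le\theta^2\cdot\E\ip wx .
\]
\end{lemma}

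\begin{proof}
Let $Q_k$ be the union of the first $k$ sets in a sequence of independent copies of $R(x)$. Put
\[
\phi_e(k)=\E\,\xi(Q_k+e,e),\qquad W_k=\sum_e x_e\,\phi_e(k).
\]
Conditioned on $k$, the mean of $\ip wx$ is $W_k$. The quantity $\xi((Q\cup R)+e,e)$ is independent of the event $e\in R$, so the conditional mean of $\Delta$ is $W_k-W_{k+1}$. In the same way,
\[
\E g(Q_k)=\sum_e\big(1-(1-x_e)^k\big)\phi_e(k)\le kW_k,
\]
with equality for $k=1$. This proves the first inequality.

By Property~\ref{pr:core}, the sequence $W_k$ cannot decay quickly:
\[
W_1=\E g(Q_1)\le\beta\,\E g(Q_K)\le\beta KW_K .
\]
Write $\gamma=1+\eta$. By~\eqref{eq:K} we get $\gamma W_1\le\eta\gamma^KW_K$. Summing by parts,
\[
\sum_{k=1}^K\gamma^k(W_k-W_{k+1})\ \le\ \gamma W_1+\sum_{k=2}^K(\gamma^k-\gamma^{k-1})W_k\ \le\ 2\eta\sum_{k=1}^K\gamma^kW_k .
\]
Dividing by $\sum_{k=1}^K\gamma^k$ gives the second inequality.
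\end{proof}

\subsection{The algorithm}

Let $s_e=\sum_j a^j_e$, so that $s(O)\le q$. As in~\cite{GNR}, any $S\in\ms$ can be split into at most $2s(S)+1$ members of $\Omega$. To do so, start from singletons and merge two parts whenever their union satisfies the knapsacks. At the end any two parts have total size more than $1$, and pairing up the parts gives the bound.

Algorithm~\ref{alg:main} is given a target value $\tau\ge M$. Each element $e$ learns its own probability $x_e$ of taking part. It is rewarded when the greedy scan has room for it. It is also always charged a small fraction $\theta$ of its weight, which keeps $Q$ from becoming too valuable.

\begin{algorithm}[ht]
\caption{Search for $A\in\Omega$ with $g(A)\ge\tau$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{let} $x\gets0$ and $T\gets\lceil n/\theta\rceil^2$.
\FOR{$t=1,\dots,T$}
\STATE Draw a trial $(Q,R)$ from $x$. For all $e\in U$, put $w_e\gets\xi(Q+e,e)$ and $u_e\gets\max\{0,\,w_e-2\tau s_e\}$.
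\STATE \textbf{let} $S\gets\emptyset$.
\FOR{each $e\in U$ with $u_e>0$, in non-increasing order of $u_e$ (ties broken by index)}
\STATE Call $e$ \emph{free} if $S+e\in\ms$, and \emph{blocked} otherwise.
\STATE \textbf{if} $e$ is free and $e\in R$ \textbf{then} $S\gets S+e$.
\ENDFOR
\STATE Split $S$ into at most $2s(S)+1$ members of $\Omega$. If some part $A$ has $g(A)\ge\tau$, record it and call the round \emph{successful}.
\STATE For all $e$, put $c_e\gets u_e\cdot\one[e\text{ is free}]-\theta w_e$. Add $c_e/(M\sqrt T)$ to $x_e$ and truncate to $[0,1]$.
\ENDFOR
\STATE \textbf{output} a recorded set, if there is one.
\end{algorithmic}
\end{algorithm}

The first two claims concern a single round and hold for every outcome of the trial.

\begin{claim}\label{cl:greedy}
$c(O)\ge(1-\theta)\,w(O)-2q\tau-p\cdot u(S)$.
\end{claim}

\begin{proof}
Let $B$ be the set of blocked elements of $O$, and let $X$ be a prefix of the scanning order. No element of $B\cap X$ can be added to $S\cap X$. So $S\cap X$ is a maximal member of $\ms$ inside $(S\cup B)\cap X$. Since $B\cap X\in\ms$, we get $|B\cap X|\le p\,|S\cap X|$. Taking $X=\{e:u_e>y\}$ and integrating over $y>0$ gives $u(B)\le p\cdot u(S)$.

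Every element of $O\setminus B$ is free or has $u_e=0$. Hence $c(O)=u(O)-u(B)-\theta w(O)$. Finally, $u(O)\ge w(O)-2\tau s(O)\ge w(O)-2q\tau$.
\end{proof}

\begin{claim}\label{cl:fail}
In an unsuccessful round, $u(S)\le\tau+\Delta$. In every round, $u(S)\le n\tau$.
\end{claim}

\begin{proof}
In an unsuccessful round, Property~\ref{pr:core} applied to each part of $S$ gives
\[
\sum_{e\in S}\xi(Q\cup R,e)\le(2s(S)+1)\,\tau .
\]
Since $S\sse R$, the left side is at least $w(S)-\Delta$. Every $e\in S$ has $u_e>0$, so $u(S)=w(S)-2\tau s(S)\le\tau+\Delta$. The second statement holds because $u_e\le M\le\tau$.
\end{proof}

\begin{lemma}\label{lem:success}
Let $\Gamma=(1+6\theta)(p+2q+2)+2K/\theta$. If $\tau\ge M$ and $\opt>\beta\Gamma\tau$, then Algorithm~\ref{alg:main} records a set with probability more than $\theta/n$.
\end{lemma}

\begin{proof}
Suppose that it records a set with probability at most $\theta/n$. We show that $\opt\le\beta\Gamma\tau$.

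Below, $\E$ averages over the random choices of the algorithm and over a uniformly random round, and $x$ is the vector at the start of that round. Put
\[
V=\E\,u(S),\qquad W=\E\ip wx .
\]
Given $x$, the weight $u_e$ and the event that $e$ is free depend only on $Q$ and $R\setminus\{e\}$. They are therefore independent of the event $e\in R$. It follows that $V=\E\sum_e x_eu_e\one[e\text{ is free}]$, and so
\[
\E\ip cx=V-\theta W .
\]
The update of $x$ is gradient ascent on $[0,1]^U$, with $|c_e|\le M$ and $nM/\sqrt T\le\theta\tau$. Apply Fact~\ref{f:ogd} with $z=0$, and then with $z=\one_O$ together with Claim~\ref{cl:greedy}. This gives
\begin{align}
\theta W&\le V+\theta\tau,\label{eq:zero}\\
(1-\theta)\,\E\,w(O)&\le(p+1)V+2q\tau+\theta\tau.\label{eq:opt}
\end{align}

Each round is successful with probability at most $\theta/n$. By Claim~\ref{cl:fail}, Lemma~\ref{lem:stable} (applied conditionally on $x$) and~\eqref{eq:zero},
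\[
V\ \le\ \tau+\theta^2W+\theta\tau\ \le\ (1+\theta+\theta^2)\tau+\theta V .
\]
Since $\theta\le1/8$, this gives $V\le(1+3\theta)\tau$. Substituting into~\eqref{eq:zero} and~\eqref{eq:opt},
\[
W\le2\tau/\theta,\qquad \E\,w(O)\le(1+6\theta)(p+2q+2)\,\tau .
\]
Finally, Property~\ref{pr:upper} and Lemma~\ref{lem:stable} give
\[
\opt/\beta\ \le\ \E g(Q)+\E\,w(O)\ \le\ KW+\E\,w(O)\ \le\ \Gamma\tau. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be monotone and given by a $\beta$-scheme, and let $\eps\in(0,1]$. Over a $p$-system and $q$ knapsacks, \textsf{Max-$f$} has a
\[
\beta\cdot\Big((1+\eps)(p+2q)+O\big(\eps^{-3}\log(2\beta/\eps)\big)\Big)\text{-approximation}
\]
that runs in time polynomial in the input size, $1/\eps$ and $\log\beta$.
\end{theorem}

\begin{proof}
For each $\tau=(1+\theta)^iM\le nM$ with $i\ge0$, run Algorithm~\ref{alg:main} independently $\lceil n^2/\theta\rceil$ times. Among all recorded sets and all singletons, return the one with the largest $g$.

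If $\opt\le\beta\Gamma M$, a singleton achieves ratio $\beta\Gamma$. Otherwise, consider the largest $\tau=(1+\theta)^iM$ with $\beta\Gamma\tau<\opt$. This value is tried, since $\opt\le\beta nM$. By Lemma~\ref{lem:success}, with probability at least $1-\eu^{-n}$ we record a set with
\[
g\ \ge\ \tau\ \ge\ \frac{\opt}{(1+\theta)\beta\Gamma}.
\]
It remains to note that $(1+\theta)(1+6\theta)\le1+\eps$ and $K/\theta=O(\eps^{-3}\log(2\beta/\eps))$.
\end{proof}

\section{Algorithms for a Matroid and for Few Knapsacks}\label{sec:two}

Property~\ref{pr:upper} suggests how to reach the ratio $2\beta$. It suffices to find a random feasible set $S$ with
\[
\E g(S)\ge\sum_{e\in O}\E\,\xi(S+e,e).
\]
In the proofs of this section $\eps$ is small. We prove guarantees in expectation and up to a factor $1-O(\eps)$. The theorems then follow by repetition and by rescaling $\eps$.

\subsection{Rational matroids}\label{sec:linear}

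Suppose that $\Omega$ is the column matroid of a rational matrix $A$. We may assume that $A$ is integral and has full row rank, and that $O$ is a base. For $y\in\R_{>0}^U$, define a distribution on bases by
\[
\mu_y(B)=\frac{\det(A_B)^2\prod_{e\in B}y_e}{Z(y)},\qquad Z(y)=\det\big(A\,\mathrm{diag}(y)\,A^{\top}\big).
\]
The normalization is the Cauchy--Binet formula. It applies to all minors as well, so we can sample from $\mu_y$ in polynomial time by deciding one element at a time. The measure $\mu_y$ is determinantal, and hence negatively associated. We need only the following special case.

\begin{fact}[Lyons~\cite{Lyo}, following~\cite{FM}]\label{f:na}
Let $S\sim\mu_y$, and let $h$ be a non-increasing function of $S\setminus\{e\}$. Then $\E\big[\one[e\in S]\,h(S)\big]\ge\Pr[e\in S]\cdot\E h(S)$.
\end{fact}

\begin{algorithm}[ht]
\caption{\textsf{Max-$f$} over the column matroid of $A$}\label{alg:det}
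\begin{algorithmic}[1]
\STATE \textbf{let} $y^1\gets\one$, $\delta\gets\eps/n$ and $T\gets\lceil\beta(1+\ln Z(\one))/(\eps\delta)\rceil$.
\FOR{$t=1,\dots,T$}
\STATE Draw $S_t\sim\mu_{y^t}$.
\STATE For all $e$, put $w^t_e\gets\xi(S_t+e,e)$ and $y^{t+1}_e\gets y^t_e\,(1+\delta w^t_e/M)$.
\ENDFOR
\STATE \textbf{output} the set $S_t$ with the largest $g(S_t)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:linear}
Let $f$ be monotone and given by a $\beta$-scheme. Over a matroid given by a rational matrix, \textsf{Max-$f$} has a $(2+\eps)\beta$-approximation that runs in time polynomial in the input size, $\beta$ and $1/\eps$.
\end{theorem}

\begin{proof}
Let $x^t$ be the vector of marginals of $\mu_{y^t}$. We first make the usual multiplicative-weights estimate~\cite{FS}. Every base $B$ has $\delta w^t(B)/M\le\eps$, and $\eu^z\le1+(1+\eps)z$ for $z\in[0,\eps]$. Hence
\[
\frac{Z(y^{t+1})}{Z(y^t)}=\E_{B\sim\mu_{y^t}}\prod_{e\in B}\Big(1+\frac{\delta w^t_e}{M}\Big)\le1+(1+\eps)\frac{\delta}{M}\ip{w^t}{x^t}.
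\]
On the other hand, $\det(A_O)^2\ge1$, and $\ln(1+z)\ge(1-\eps)z$ for $z\in[0,\eps]$. So
\[
\ln Z(y^{T+1})\ \ge\ \sum_{e\in O}\ln y_e^{T+1}\ \ge\ (1-\eps)\frac\delta M\sum_t w^t(O).
\]
Combining the two bounds with the choice of $T$,
\begin{equation}\label{eq:hedge}
\frac{1+\eps}{T}\sum_t\ip{w^t}{x^t}\ \ge\ \frac{1-\eps}{T}\sum_tw^t(O)-\frac{\eps M}{\beta}.
\end{equation}

Now condition on $y^t$ and apply Fact~\ref{f:na} to $h(S)=\xi(S+e,e)$, for each $e$. This gives
\[
\E g(S_t)=\sum_e\E\big[\one[e\in S_t]\,w^t_e\big]\ \ge\ \E\ip{w^t}{x^t}.
\]
Let $G=\frac1T\sum_t\E g(S_t)$. By Property~\ref{pr:upper}, $w^t(O)\ge\opt/\beta-g(S_t)$. Taking expectations in~\eqref{eq:hedge} and using $M\le\opt$,
\[
(1+\eps)G\ \ge\ (1-\eps)(\opt/\beta-G)-\eps\,\opt/\beta .
\]
Thus $G\ge(1-2\eps)\opt/(2\beta)$.
\end{proof}

\subsection{Arbitrary matroids}

For the remaining constraints we first learn a product distribution and then round it.

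\begin{lemma}\label{lem:frac}
Let $H\sse U$, and let $P\sse[0,1]^{U\setminus H}$ be a polytope with an efficient separation oracle. In time polynomial in the input size, $\beta$ and $1/\eps$, we can draw a random $x\in P$ such that the set $Q=H\cup R(x)$ satisfies
\[
\E g(Q)\ \ge\ \sum_{e\notin H}z_e\,\E\,\xi(Q+e,e)-\eps\,\opt/\beta\qquad\text{for all }z\in P.
\]
\end{lemma}

\begin{proof}
Run gradient ascent on $P$ for $T=\lceil n\beta/\eps\rceil^2$ rounds. In round $t$, draw $Q_t=H\cup R(x^t)$ and use $c^t_e=\xi(Q_t+e,e)$. Return $x^t$ for a uniformly random $t$. Given $x^t$, the value $c^t_e$ is independent of the event $e\in Q_t$. So
\[
\E\ip{c^t}{x^t}=\E\sum_{e\in Q_t\setminus H}\xi(Q_t,e)\le\E g(Q_t).
\]
Now take expectations in Fact~\ref{f:ogd}.
\end{proof}

\begin{fact}[Monotone contention resolution~\cite{CVZ}]\label{f:crs}
For every $x$ in the independence polytope of a matroid, there is a polynomial-time randomized map $\pi$ with three properties. First, $\pi(A)$ is an independent subset of $A$. Second, $\Pr[e\in\pi(A+e)]$ is non-increasing in $A$. Third, $\Pr[e\in\pi(R(x)+e)]\ge1-1/\eu-\eps$ whenever $x_e>0$.
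\end{fact}

\begin{theorem}\label{thm:matroid}
Let $f$ be monotone and given by a $\beta$-scheme. Over any matroid, \textsf{Max-$f$} has a $(\frac{2\eu}{\eu-1}+\eps)\beta$-approximation that runs in time polynomial in the input size, $\beta$ and $1/\eps$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:frac} to the matroid polytope with $H=\emptyset$ and $z=\one_O$. With Property~\ref{pr:upper}, this gives $2\,\E g(Q)\ge(1-\eps)\opt/\beta$. Return $\pi(Q)$. Conditioned on $x$, Property~\ref{pr:core} and Facts~\ref{f:harris} and~\ref{f:crs} give
\[
\E g(\pi(Q))\ \ge\ \sum_ex_e\,\E\Big[\xi(Q+e,e)\cdot\Pr[e\in\pi(Q+e)\mid Q]\Big]\ \ge\ (1-1/\eu-\eps)\,\E g(Q). \qedhere
\]
\end{proof}

\subsection{A constant number of knapsacks}

\begin{theorem}\label{thm:knap}
Fix $q\ge1$, $\beta$ and $\eps$, and let $f$ be monotone and given by a $\beta$-scheme. Over $q$ knapsacks, \textsf{Max-$f$} has a polynomial-time $(2+\eps)\beta$-approximation.
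\end{theorem}

\begin{proof}
Let $d=\lceil q/\eps^3\rceil$ and $\ell=\lceil\beta/\eps\rceil$. For every feasible $H$ with $|H|\le\ell qd$, do the following. Put $b_j=1-a^j(H)$. Call $e\notin H$ \emph{small} if $a^j_e\le b_j/d$ for all $j$. Let $P$ consist of the vectors $x\in[0,1]^{U\setminus H}$ that are supported on small elements and satisfy $\ip{a^j}x\le(1-\eps)b_j$ for all $j$. Draw $Q$ by Lemma~\ref{lem:frac}. Among all the sets $H$ and all the feasible sets $Q$, return the one with the largest $g$.

If $|O|\le\ell qd$, then $O$ itself is tried. Otherwise, remove $\ell$ disjoint layers from $O$, one after another. To form a layer, take for each $j$ in turn the $d$ remaining elements with the largest $a^j$. Let $O'$ be what is left. Some layer $\Lambda$ has
\[
\sum_{e\in\Lambda}\xi(O,e)\le g(O)/\ell\le\eps\,\opt/\beta .
\]
Let $H$ be the union of the other layers. Every $e\in O'$ has $a^j_e\le a^j(\Lambda)/d\le b_j/d$, and $a^j(O')\le b_j$. So $z=(1-\eps)\one_{O'}$ lies in $P$. By cross-monotonicity,
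\[
\opt/\beta\ \le\ g(O\cup Q)\ \le\ g(Q)+\eps\,\opt/\beta+\sum_{e\in O'}\xi(Q+e,e).
\]
Together with Lemma~\ref{lem:frac}, this gives $\E g(Q)\ge(1-O(\eps))\opt/(2\beta)$.

It remains to account for infeasible outcomes. Condition on $x$. The load $a^j(Q\setminus H)$ has mean at most $(1-\eps)b_j$ and variance at most $b_j^2/d$. One more small element adds at most $\eps b_j/2$ to it. By Chebyshev's inequality, if $e$ is small or lies in $H$, then $Q+e$ is feasible with probability at least $1-4q/(d\eps^2)\ge1-4\eps$. This event is non-increasing in $Q$, so Fact~\ref{f:harris} gives
\[
\E\big[g(Q)\one[Q\in\Omega]\big]=\sum_e\Pr[e\in Q]\;\E\big[\xi(Q+e,e)\,\one[Q+e\in\Omega]\big]\ge(1-4\eps)\,\E g(Q). \qedhere
\]
\end{proof}

\section{Applications}\label{sec:apps}

\paragraph{Max-Min Covering Problems.}
In each problem below, the optimal cost is a monotone function of the set of demands, and the cited paper gives a polynomial-time $\beta$-scheme for it (after scaling). The ratios for the max-min problem follow from Theorems~\ref{thm:main}, \ref{thm:linear}, \ref{thm:matroid} and~\ref{thm:knap}.

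\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}\hline
\textbf{Problem} & $\beta$ & \textbf{Rational matroid,} & \textbf{Any} & \textbf{$p$-system and}\\
 & & \textbf{or $O(1)$ knapsacks} & \textbf{matroid} & \textbf{$q$ knapsacks}\\ \hline\hline
Rooted Steiner tree and metric TSP~\cite{JV} & 2 & $4+\eps$ & $6.33$ & $O(p+q)$\\ \hline
Steiner forest~\cite{KLSZ} & 2 & $4+\eps$ & $6.33$ & $O(p+q)$\\ \hline
Prize-collecting Steiner forest~\cite{GKLRS} & 3 & $6+\eps$ & $9.5$ & $O(p+q)$\\ \hline
Metric facility location~\cite{PT} & 3 & $6+\eps$ & $9.5$ & $O(p+q)$\\ \hline
\end{tabular}
\end{center}

\paragraph{Regular Choice Models.}
Let $\xi(S,e)$ be the probability that a customer buys product $e$ when offered the assortment $S$. The model is \emph{regular} if enlarging $S$ never increases the probability of buying a product already offered, nor the probability of buying nothing. This says precisely that the \emph{market share} $f(S)=\sum_{e\in S}\xi(S,e)$ is monotone and that $\xi$ is a $1$-scheme for it.

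With prices $r_e\in[r_{\min},r_{\max}]$, where $r_{\min}>0$, the \emph{revenue} of $S$ is $\sum_{e\in S}r_e\,\xi(S,e)$. Berbeglia and Joret~\cite{BJ} approximate the best revenue within $1+\ln(r_{\max}/r_{\min})$ when there are no constraints. Their thresholding argument now extends to constrained assortments.

\begin{corollary}\label{cor:choice}
Suppose we have an oracle for the probabilities of a regular choice model. Let $\Omega$ be as in Theorem~\ref{thm:main}, \ref{thm:linear}, \ref{thm:matroid} or~\ref{thm:knap}, and let $\rho$ be the ratio of that theorem for $\beta=1$. With high probability, we can maximize market share over $\Omega$ within $\rho$, and revenue within $\rho\,(1+\ln(r_{\max}/r_{\min}))$. For a cardinality constraint, $\rho=2+\eps$.
\end{corollary}

\begin{proof}
Only the revenue bound needs proof. Let $U_t=\{e:r_e\ge t\}$. For each price $t$ that occurs, approximately maximize market share over the feasible subsets of $U_t$. Let $Y$ be the best revenue of any set found. For every $B\in\Omega$ and $t\in(0,r_{\max}]$, the run for the smallest price that is at least $t$ shows that $f(B\cap U_t)\le\rho Y/\max\{t,r_{\min}\}$. By Property~\ref{pr:core}, the revenue of $B$ is
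\[
\int_0^{r_{\max}}\sum_{e\in B\cap U_t}\xi(B,e)\,dt\ \le\ \int_0^{r_{\max}}f(B\cap U_t)\,dt\ \le\ \rho Y\Big(1+\ln\frac{r_{\max}}{r_{\min}}\Big). \qedhere
\]
\end{proof}

\section{Lower Bounds and Non-Submodularity}\label{sec:lb}

\subsection{The factor two is optimal}

We use the standard method of hiding a random set, as in~\cite{MSV}.

\begin{theorem}\label{thm:two}
Fix $\rho<2$. Any randomized algorithm that, given a $1$-scheme for a monotone function, achieves ratio $\rho$ under a cardinality constraint with probability at least $1/2$ must make $2^{\Omega(n)}$ queries. This holds even for market share in regular choice models.
\end{theorem}

\begin{proof}
Choose $\eps$ with $1/\eps$ an integer and $\rho<2/(1+\eps)$. Let the cardinality bound $k$ be a multiple of $1/\eps$, and let $n=2k/\eps^2$. For a $k$-set $O$, put $z(S)=|S\setminus O|+\min\{|S\cap O|,\eps k\}$, and define
\[
f_O(S)=\min\Big\{\frac{|S|}{k+z(S)},\ \frac1{1+\eps}\Big\},\qquad
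f_0(S)=\min\Big\{\frac{|S|}{k+|S|},\ \frac1{1+\eps}\Big\}.
\]
For both functions, split the value equally among the members of $S$.

The shares of $f_O$ are cross-monotone because $z$ is non-decreasing. Adding an element raises $|S|$ by one and $z(S)$ by at most one, and $|S|\le k+z(S)$. So $f_O$ is monotone. Since $f_O\le1$, the shares form a regular choice model.

We have $f_O(S)=f_0(S)$ whenever $|S\cap O|\le\eps k$ or $|S|\ge k/\eps$. Choose $O$ uniformly at random. For a fixed $S$ with $|S|<k/\eps$, the mean of $|S\cap O|$ is at most $\eps k/2$. By the Chernoff bound for sampling without replacement, $\Pr[f_O(S)\ne f_0(S)]\le\eu^{-\eps k/6}$.

Fix the algorithm's coins and run it on $f_0$. Suppose it makes at most $m$ queries. With probability at least $1-(m+1)\eu^{-\eps k/6}$, the two functions agree on all queried sets and on the output. In that event the algorithm returns the same set on $f_O$, and this set has value at most $1/2$. But $f_O(O)=1/(1+\eps)>\rho/2$.
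\end{proof}

\noindent\textbf{Remark:} The oracle for the shares cannot in general be replaced by an oracle for $f$. Let $O$ be a random set of size $k=\sqrt n$, and let $f(S)=\max\{\sqrt{|S|},\,n^{-0.1}|S\cap O|\}$. Then $\xi(S,e)=\frac12(|S|^{-1/2}+n^{-0.1}\one[e\in O])$ is a $2$-scheme. For large $n$, each fixed $S$ has $f(S)=\sqrt{|S|}$ except with probability $2^{-n^{0.1}}$. So polynomially many value queries find a feasible set of value only $n^{0.25}$, while $f(O)=n^{0.4}$.

\subsection{Functions far from submodular and from online covering}

As in~\cite{GNR}, a covering problem $\Pi$ has a set of items with non-negative additive costs. Each demand $e\in U$ specifies an upward-closed family of item sets that serve it. Let $f_\Pi(S)$ be the least cost of serving all demands in $S$. We say that $h$ \emph{$\gamma$-approximates} $f$ if $h\le f\le\gamma h$.

\begin{theorem}\label{thm:far}
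For infinitely many $n$, there is a monotone function $f$ on $n$ elements that has a $5$-scheme and the following properties.
\begin{enumerate}
\item If a monotone submodular function $\gamma$-approximates $f$, then $\gamma=\Omega(n^{1/9})$.
\item If $f_\Pi$ $\gamma$-approximates $f$, and $\Pi$ has a deterministic $\alpha$-competitive online algorithm of any running time, then $\alpha\gamma=\Omega(n^{1/9})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We make every root-to-leaf path of a binary tree cheap, and the nodes hanging off that path expensive. A Reed--Solomon code fits the exponentially large tree into a small universe.

Let $L\ge2$, and let $N\in[8L^4,16L^4]$ be prime. Put $U=[L]\times\mathbb F_N\times\mathbb F_N$, so that $n=\Theta(L^9)$. A \emph{node} is a binary string $\nu$ of length between $1$ and $L$. Define
\[
C(\nu)=\Big\{\Big(|\nu|,\ y,\ \sum_i\nu_iy^{i-1}\Big):y\in\mathbb F_N\Big\}.
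\]
Each $C(\nu)$ has $N$ elements. Two distinct nodes share fewer than $L$ elements, and none if their lengths differ. Let $P(\nu)$ be the union of the sets $C(\cdot)$ over $\nu$ and its ancestors.

Call $\nu$ \emph{heavy} in $S$ if it has a descendant $\nu'$ with $|S\cap(P(\nu')\setminus P(\nu))|\ge N$. Heaviness passes to ancestors of $\nu$ and to supersets of $S$. An element of $S$ is \emph{alive} if it lies in $C(\nu)$ for no heavy $\nu$. Let $a(S)$ be the number of alive elements.

\begin{claim}\label{cl:path}
For all $S$ and $\nu$, the set $P(\nu)$ contains at most $2N$ alive elements of $S$.
\end{claim}
\begin{proof}
Let $\nu_0$ be the first node on the path to $\nu$ that is not heavy; if there is none, the count is zero. No element of an earlier node is alive. The set $C(\nu_0)$ has $N$ elements, and the rest of the path contains fewer than $N$ elements of $S$.
\end{proof}

\begin{claim}\label{cl:mono}
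If $S\sse S'$ and $|S'|<NL^2$, then $a(S)\le5a(S')$.
\end{claim}
\begin{proof}
Let $\nu_1,\dots,\nu_k$ be the nodes that are heavy in $S'$ and have no heavy proper descendant. Every element of $S'$ that is not alive lies in some $P(\nu_j)$. For each $i$, choose a set $D_i\sse S'$ of $N$ elements along one chain of proper descendants of $\nu_i$. These chains are node-disjoint and contain no heavy node. Hence $|D_i\cap D_j|\le L^2$ for $i\ne j$, and $|D_i\cap P(\nu_j)|\le L^2$ for all $i,j$.

If $k\ge2L^2$, then $2L^2$ of the sets $D_i$ together contain at least $2L^2(N-2L^4)\ge NL^2$ elements, which is impossible. So $k<2L^2$. Each $D_i$ then has at least $N-2kL^2\ge N/2$ elements that are alive in $S'$ and lie in no other $D_j$. Thus $a(S')\ge kN/2$.

An element alive in $S$ is alive in $S'$ or lies in some $P(\nu_j)$. By Claim~\ref{cl:path}, $a(S)\le a(S')+2Nk\le5a(S')$.
\end{proof}

\emph{The function.} Let $\bar a(S)=\max_{A\sse S}a(A)$, which is positive for nonempty $S$. Define
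\[
f(S)=\min\{\bar a(S),NL\}+\frac{|S|}L,\qquad
\xi(S,e)=\one[e\text{ is alive in }S]\cdot\min\Big\{1,\frac{NL}{\bar a(S)}\Big\}+\frac1L .
\]
Then $f$ is monotone, $\xi$ is cross-monotone, and $g\le f$. If $|S|<NL^2$, then $g(S)\ge f(S)/5$ by Claim~\ref{cl:mono}. Otherwise $g(S)\ge|S|/L\ge f(S)/2$. So $\xi$ is a $5$-scheme.

For a leaf $\nu$, let $B(\nu)$ be the union of the sets $C(\cdot)$ over the $L$ siblings of the nodes on the path to $\nu$. Any node other than these siblings contains fewer than $L$ elements of $B(\nu)$, and $L^2<N$. So a node that is heavy in $B(\nu)$ is a proper ancestor of one of the siblings, and hence lies on the path. It follows that $a(B(\nu))\ge NL-L^2$. Together with Claim~\ref{cl:path}, this gives
\begin{equation}\label{eq:gap}
f(B(\nu))\ge NL\qquad\text{and}\qquad f(P(\nu))\le3N\qquad\text{for every leaf }\nu .
\end{equation}

\emph{Online algorithms.} Walk down the tree from the empty string. At each step there are two children. Request all elements of the child whose set $C(\cdot)$ is more expensive to serve, given the items that the online algorithm has bought so far. In that step the algorithm pays at least the additional cost of serving the other child.

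Let $\nu$ be the leaf reached. The algorithm's items, together with these $L$ augmentations, serve $B(\nu)$ at no more than twice the algorithm's cost. So $f_\Pi(B(\nu))\le2\alpha f_\Pi(P(\nu))$, and~\eqref{eq:gap} gives $\alpha\gamma\ge L/6$.

\emph{Submodular functions.} For a monotone submodular $h$, walk instead to the child whose set has the larger marginal value with respect to the path so far. These marginals sum to $h(P(\nu))$. By submodularity, $h(B(\nu))\le h(B(\nu)\cup P(\nu))\le2h(P(\nu))$. So $\gamma\ge L/6$.
\end{proof}

\end{document}
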